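\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.85in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hmu}{\widehat\mu}

\title{Robust and Efficient on Every Design: The Worst-Case Variance of Smoothed Hybrid Quantile--Expectile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed hybrid quantile--expectile regression (SHQER) is meant to be both robust and efficient. Existing efficiency results for robust regression require small leverages or a regular design. We study the finite-sample efficiency relative to least squares in the worst case over all sample sizes, dimensions, designs and contrasts. Under Gaussian errors, this efficiency is zero for least absolute deviations, for Huber's estimator at every threshold, and for Gaussian-kernel smoothed median regression at every bandwidth. Nevertheless, a convex loss with bounded score can be efficient on every design. Median regression smoothed by the Cauchy kernel has efficiency at least $1-\sigma^2/(4h^2)$, where $\sigma$ is the error scale and $h$ is the bandwidth. In general, a unimodal kernel gives positive worst-case efficiency at some bandwidth if and only if it decays at most exponentially, and at all bandwidths if and only if it decays subexponentially. Away from the median, and for penalized estimators at every level, we compute the worst-case variance exactly. It is finite precisely when the loss is smooth and has an expectile component. The analysis at the median rests on an exact formula for the largest possible tail probability of a residual.
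\end{abstract}

\section{Introduction}

\noindent A robust regression method is usually recommended together with its Gaussian efficiency: $64\%$ for least absolute deviations (LAD), or $95\%$ for Huber's estimator with its standard threshold. These figures are limits for designs in which no observation has much leverage. Designs with many parameters or heavy-tailed covariates need not have this property, and the figures can then be far off. For example, suppose the means $\mu_1,\dots,\mu_n$ of the responses are restricted only by $2\mu_1+\mu_2+\dots+\mu_n=0$. LAD interpolates the last $n-1$ observations, so it estimates $\mu_1$ with variance $(n-1)\sigma^2/4$. Least squares has variance below $\sigma^2$. This raises the question of whether any robust convex loss is safe on all designs.

\noindent Quantile regression (Koenker and Bassett, 1978) has a bounded score, while expectile regression (Newey and Powell, 1987) has a smooth and strongly convex loss. Atanane et al.\ (2025) mixed the two losses in order to obtain both robustness and efficiency. Atanane et al.\ (2026) added convex penalties and the convolution smoothing of Fernandes et al.\ (2021), which gives SHQER. Their theory assumes sub-exponential covariates, as do He et al.\ (2023) and Tan et al.\ (2022), and they leave leverage-prone designs open. They also report that the usual kernels behave alike in simulations. The SHQER family contains the LAD, Huber, pseudo-Huber and log-cosh losses, so it is a natural setting for the question above.

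\noindent The classical theory of M-estimation in growing dimension requires the maximal leverage to vanish at a sufficient rate (Huber, 1973; Yohai and Maronna, 1979; Mammen, 1989). When the dimension is proportional to the sample size, exact asymptotic variances are known for Gaussian designs (El Karoui et al., 2013; Donoho and Montanari, 2015). The work closest to ours in technique is Lei et al.\ (2018). They treat fixed designs by differentiating the estimator with respect to the errors and applying Poincar\'e-type inequalities, and we start in the same way. They assume that the curvature of the loss is bounded above and below, which excludes bounded scores, and they impose further conditions on the design.

\noindent Worst-case efficiency over designs also has a history. Stefanski (1991) and Morgenthaler (1991) showed that high-breakdown estimators can be arbitrarily inefficient when there are leverage points. For least squares with incorrect fixed weights, the worst case is given by the Kantorovich inequality; see Bloomfield and Watson (1975). Robust losses with slowly decaying curvature were proposed by Ostrovskii and Bach (2021) for a different purpose. To our knowledge, no M-estimator with a fixed bounded score was known to have efficiency bounded away from zero over all designs.

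\noindent We obtain the following results.
(i) Such estimators exist. With the score $\arctan(s/h)$, Gaussian errors of variance $\sigma^2$ and $h>\sigma/2$,
\[
\Cov(\hb)\preceq\Big(1-\frac{\sigma^2}{4h^2}\Big)^{-1}\sigma^2(X^\top X)^{-1}
\]
for every design $X$ of full column rank. The choice $h=\sqrt5\,\sigma$ guarantees $95\%$ efficiency for every contrast in every finite sample.
(ii) At the median, the tail of the kernel decides whether a bound of this type holds. It fails for Huber's loss and for the Gaussian kernel at every bandwidth.
(iii) At every other level, and for penalized SHQER at all levels, the worst-case variance inflation equals a Kantorovich constant. In these cases smoothness and an expectile component are each necessary, and together they are sufficient.
(iv) The bound in (i) leads to normal inference for a contrast whenever the observations that carry it have small leverage on average. The rest of the design may be arbitrary.

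\noindent Section~\ref{s2} defines the estimators and the criterion. Section~\ref{s3} states the results, Section~\ref{s4} evaluates them for common losses, and Section~\ref{s5} lists what remains open. The proofs are in the Appendix.

\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\|U\|_{L^q}=(\E|U|^q)^{1/q}$, and $s_+=\max(s,0)$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The variable $Z$ is standard normal and $\bar\Phi(t)=\Pp(Z>t)$. The matrix $P$ is the orthogonal projection onto the column space of $X$, so $P_{ii}$ is the leverage of observation $i$. Finally, $\tau_{\min}=\min(\tau,1-\tau)$ and $\tau_{\max}=1-\tau_{\min}$.

\section{Methodology}\label{s2}

\subsection{The Smoothed Hybrid Family}

\noindent We observe $y=X\beta^*+\varepsilon$, where $X$ is a fixed $n\times p$ matrix with rows $x_i^\top$. An intercept is allowed but not required. The following condition holds throughout.

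\begin{assumption}\label{A1}
The kernel $k$ is an even probability density, nonincreasing on $[0,\infty)$ and continuous on the interior of its support.
\end{assumption}

\noindent Let $\bar k$ be the distribution function of $k$. Set $\omega_\tau(s)=\tau$ for $s\ge0$ and $\omega_\tau(s)=1-\tau$ for $s<0$. For a level $\tau\in(0,1)$, a mixing weight $\gamma\in[0,1]$ and a bandwidth $h\ge0$, define
\begin{equation}\label{score}
\psi(s)=(1-\gamma)\{\bar k(s/h)-1+\tau\}+2\gamma\,\omega_\tau(s)s,
\qquad \mathcal C(s)=\int_0^s\psi(t)\,dt .
\end{equation}
Up to an additive constant, $\mathcal C$ is the SHQER loss. Written in this form, it needs no moments of $k$. For $h=0$ we read $\bar k(s/h)$ as the indicator of $s>0$, which gives the unsmoothed hybrid loss. For $\gamma=1$ the bandwidth plays no role and we take $h>0$.

\noindent When $X$ has full column rank, $\hb$ denotes a minimizer of $\sum_i\mathcal C(y_i-x_i^\top\beta)$, with residuals $r_i=y_i-x_i^\top\hb$. For arbitrary $X$, including $p>n$, the penalized estimator $\hb_\lambda$ minimizes
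\[
\frac1n\sum_{i=1}^n\mathcal C(y_i-x_i^\top\beta)+\lambda\alpha\|\beta\|_1+\lambda(1-\alpha)\|\beta\|^2,
\qquad\lambda\ge0,\quad\alpha\in[0,1].
\]
If a minimizer is not unique, our statements hold for every measurable choice. The infimum and supremum of the difference quotients of $\psi$ are
\[
m=2\gamma\tau_{\min},\qquad M=2\gamma\tau_{\max}+(1-\gamma)k(0)/h,
\]
with $M=\infty$ if $h=0$.

\begin{remark}
Let $\tau=1/2$ and $\gamma=0$. Then $|\psi|\le1/2$, and every kernel gives the same protection against breakdown as LAD; see Mizera and M\"uller (1999). Indeed, let $O$ be a set of indices with $\sum_{i\in O}|x_i^\top u|<\sum_{i\notin O}|x_i^\top u|$ for all $u\ne0$. Then $\hb$ stays bounded as the responses in $O$ vary. Otherwise $\|\hb\|\to\infty$ and $\hb/\|\hb\|\to u$ along a sequence, and passing to the limit in $\sum_i\psi(r_i)x_i^\top u=0$ contradicts the inequality.
\end{remark}

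\subsection{Worst-Case Variance Inflation}

\noindent In the \emph{Gaussian model}, the errors are independent $N(b,\sigma^2)$ variables, where $b$ solves $\E\psi(b+\sigma Z)=0$. This centering makes $x_i^\top\beta^*$ the population target of the loss. At $\tau=1/2$ we have $b=0$.

\begin{definition}
In the Gaussian model, set
\[
\Lambda=\sup\frac{\Var(c^\top\hb)}{\sigma^2c^\top(X^\top X)^{-1}c},
\qquad
\Lambda_{\rm pen}=\sup\frac{\Var(a^\top X\hb_\lambda)}{\sigma^2\|a\|^2}.
\]
The first supremum is over all $n$, $p$, $\beta^*$, designs of full column rank and contrasts $c\ne0$. The second is over all $n$, $p$, $X$, $\beta^*$, $\lambda$, $\alpha$ and $a\ne0$.
\end{definition}

\noindent Thus $1/\Lambda$ is the worst-case efficiency relative to least squares, and $\Lambda$ is the smallest constant for which $\Cov(\hb)\preceq\Lambda\sigma^2(X^\top X)^{-1}$ always holds. Taking $\lambda=0$ shows that $\Lambda\le\Lambda_{\rm pen}$. Several upper bounds extend to the following class of errors.

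\begin{assumption}\label{A2}
The vectors $\varepsilon$ and $-\varepsilon$ have the same law, and $\Var f(\varepsilon)\le\sigma^2\E\|\nabla f(\varepsilon)\|^2$ for all locally Lipschitz functions $f$.
\end{assumption}

\noindent This Poincar\'e inequality holds for $N(0,\sigma^2I)$. It passes from independent coordinates to their product with the same constant (Ledoux, 2001). Hence Assumption~\ref{A2} covers independent, possibly heteroscedastic, symmetric log-concave errors, with $\sigma^2=12\max_i\Var(\varepsilon_i)$ (Bobkov, 1999).

\section{Statistical Theory}\label{s3}

\subsection{Residual Tails}

\noindent A loss with bounded score has little curvature at large residuals. We therefore first determine how large a design can make a residual. For $\tau=1/2$ and $h>0$, put $\varphi=\psi/M$. This function is odd, $\varphi'(0)=1$, and $\varphi'$ is nonincreasing on $[0,\infty)$. For $t\ge0$, define $d(t)\ge0$ by
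\begin{equation}\label{dist}
d(t)^2=\min_{x\in\R}\{x^2+4\varphi(t)(t-x)_+\}
=\begin{cases}t^2,&t\le2\varphi(t),\\ 4\varphi(t)\{t-\varphi(t)\},&t>2\varphi(t).\end{cases}
\end{equation}
The function $d$ is an increasing bijection of $[0,\infty)$.

\begin{prop}[Exact worst-case residual tail]\label{P1}
Let $\tau=1/2$ and $h>0$, and suppose that $\psi'$ is continuous and positive. In the Gaussian model, for every $t>0$,
\[
\sup_{n,p,X,i}\Pp(|r_i|>t)=2\bar\Phi\{d(t)/\sigma\}.
\]
Under Assumption~\ref{A2}, $\Pp(|r_i|>t)\le C_0e^{-c_0d(t)/\sigma}$ for every design, with absolute constants $C_0,c_0>0$.
\end{prop}

\noindent For a bounded score, $d(t)^2$ grows linearly. The worst-case tail of a residual is then exponential, although the errors are Gaussian.

\subsection{Robustness and Efficiency at the Median}

\begin{theorem}[Efficiency on every design]\label{T1}
Let $\tau=1/2$ and $h>0$, and suppose that $\psi'$ is continuous and positive.
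\begin{enumerate}
\item[(i)] In the Gaussian model,
\[
\Lambda\le\frac34+\frac14\,\E\frac1{\varphi'\{d^{-1}(\sigma|Z|)\}} .
\]
\item[(ii)] Suppose that Assumption~\ref{A2} holds and that
\begin{equation}\label{slow}
\gamma>0\qquad\text{or}\qquad\log\{1/k(t)\}=o(\sqrt t)\quad\text{as }t\to\infty.
\end{equation}
Then $\hb$ is unbiased and $\Cov(\hb)\preceq C\sigma^2(X^\top X)^{-1}$ for every design, where $C$ depends only on $(k,\gamma,h,\sigma)$.
\item[(iii)] For $\gamma=0$, the Cauchy kernel $k(t)=1/\{\pi(1+t^2)\}$ and $h>\sigma/2$, part (ii) holds with
\[
C=\Big(1-\frac{\sigma^2}{4h^2}\Big)^{-1}.
\]
\end{enumerate}
\end{theorem}

\noindent The next result shows that smoothing and a slowly decaying kernel are both needed. Let
\[
\nu=\limsup_{t\to\infty}\frac1t\log\frac1{k(t)}\in[0,\infty],
\]
so that $\nu=\infty$ for the Gaussian kernel and for all compactly supported kernels.

\begin{theorem}[Classification of kernels]\label{T2}
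\leavevmode
\begin{enumerate}
\item[(i)] If $h=0$ and $\gamma<1$, then $\Lambda=\infty$ for every $\tau$.
\item[(ii)] If $\tau=1/2$, $\gamma=0$ and $h>0$, then
\[
\Lambda<\infty\ \text{ if }\ h^2>\nu k(0)\sigma^2,
\qquad
\Lambda=\infty\ \text{ if }\ h^2<\tfrac12\nu k(0)\sigma^2 .
\]
In particular, $\Lambda$ is finite for all $h>0$ if and only if $\nu=0$. It is finite for some $h>0$ if and only if $\nu<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a bounded score, Assumption~\ref{A2} cannot be replaced by a bound on the error variance. Let $\tau=1/2$, $\gamma=0$ and $h>0$, and take the design from the Introduction. The first-order conditions give $\psi(r_j)=\psi(r_1)/2$ for $j\ge2$, so these residuals are bounded. The error of the first fitted value is $-\frac12\sum_{j\ge2}(\varepsilon_j-r_j)$. Let the errors be independent, equal to $\pm t$ with probability $\sigma^2/(2t^2)$ each, and zero otherwise. As $t\to\infty$, all residuals vanish with probability tending to one. The variance of this fitted value therefore tends to $(n-1)\sigma^2/4$.
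\end{remark}

\subsection{Asymmetric Levels and Penalized Estimators}

\noindent An asymmetric loss or a penalty can shift residuals systematically. A suitable design can then place them wherever the curvature is extreme, and the worst case has a closed form.

\begin{theorem}[Exact worst-case variance]\label{T3}
Let
\[
\mathcal K=\frac{(M+m)^2}{4Mm},
\]
with $\mathcal K=\infty$ if $m=0$ or $M=\infty$. For every $(\tau,\gamma,h,k)$ we have $\Lambda_{\rm pen}=\mathcal K$. If $\tau\ne1/2$, then also $\Lambda=\mathcal K$.
\end{theorem}

\noindent The upper bound is a form of the Kantorovich inequality. The main content of the theorem is that this bound is sharp even though the errors are identically distributed and Gaussian. For $\gamma<1$, the constant $\mathcal K$ is finite exactly when $\gamma>0$ and $h>0$. This is the regime proposed by Atanane et al.\ (2026). It is infinite for quantile regression, smoothed quantile regression and the unsmoothed hybrid. The theorem concerns variance only, and these estimators are in general biased.

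\subsection{Inference in the Presence of Leverage Points}

\noindent Normalize a contrast so that $c^\top(X^\top X)^{-1}c=1$. Its least squares weights are $a=X(X^\top X)^{-1}c$, and $\|a\|=1$. Define its \emph{average leverage} by $\mathfrak L=\sum_ia_i^2P_{ii}$.

\begin{theorem}[Linear representation on every design]\label{T4}
Let $\tau=1/2$ and $h>0$, let $k$ be Lipschitz, and assume \eqref{slow}. Suppose that the errors are i.i.d.\ and satisfy Assumption~\ref{A2}. For every design and normalized contrast,
\[
\E\Big\{c^\top(\hb-\beta^*)-\frac{\sum_ia_i\psi(\varepsilon_i)}{\E\psi'(\varepsilon_1)}\Big\}^2\le C\,\mathfrak L,
\]
where $C$ depends only on the loss and the law of $\varepsilon_1$. If these are fixed and $\mathfrak L\to0$, then $c^\top(\hb-\beta^*)$ is asymptotically normal with mean zero and variance $\E\psi(\varepsilon_1)^2/\{\E\psi'(\varepsilon_1)\}^2$. This variance is consistently estimated by $\sum_ia_i^2\psi(r_i)^2/\{\sum_ia_i^2\psi'(r_i)\}^2$.
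\end{theorem}

\begin{remark}
The maximal leverage may equal one in Theorem~\ref{T4}. For example, let $X=(v,W)$, where the treatment $v$ consists of independent fair signs, drawn independently of the errors, and $W$ is any matrix of controls. Let $P^W$ project onto the columns of $W$ and put $\tilde v=(I-P^W)v$. For the treatment coefficient, $a=\tilde v/\|\tilde v\|$ and $P_{ii}=P^W_{ii}+a_i^2$. We have $\E\tilde v_i^2\le1$, $\E\tilde v_i^4\le3$ and $\|\tilde v\|^2=n-O_P(p)$. If $p=o(n)$, it follows that $\mathfrak L=O_P(p/n)$, whatever the controls are.
\end{remark}

\section{Numerical Illustrations}\label{s4}

\noindent Table~\ref{tab} evaluates Theorems~\ref{T1} and~\ref{T2} for common kernels. Its entries are proved bounds and involve no simulation. The zeros come from specially constructed designs, so they do not conflict with the similar behavior of these kernels on Gaussian designs.

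\begin{table}[ht]
\centering
\caption{Worst-case Gaussian efficiency $1/\Lambda$ for $\tau=1/2$ and $\gamma=0$.}\label{tab}
\begin{tabular}{lcl}
\toprule
Kernel (loss)&$\nu$&$1/\Lambda$\\
\midrule
None (LAD)&&$0$\\
Uniform (Huber), Epanechnikov&$\infty$&$0$ for all $h$\\
Gaussian&$\infty$&$0$ for all $h$\\
Logistic (log-cosh)&$1$&$0$ if $h<\sigma/\sqrt8$; positive if $h>\sigma/2$\\
Laplace&$1$&$0$ if $h<\sigma/2$; positive if $h>\sigma/\sqrt2$\\
$\frac12(1+t^2)^{-3/2}$ (pseudo-Huber)&$0$&positive for all $h$\\
Cauchy&$0$&positive for all $h$; at least $1-\sigma^2/(4h^2)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent A small change repairs Huber's loss. Let $\sigma=1$ and $K>1$, and replace its curvature, the indicator of $[-K,K]$, by $\varphi'(t)=\exp\{-(|t|-K)_+\}$. The score is then bounded by $K+1$. For $t\ge K$, \eqref{dist} gives $d(t)^2\ge\min_x\{x^2+2K(t-x)\}=2Kt-K^2$. Since $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, Theorem~\ref{T1}(i) yields
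\[
\Lambda\le1+\frac14\int_K^\infty e^{t-K}e^{-d(t)^2/2}\,dt\le1+\frac{e^{-K^2/2}}{4(K-1)} .
\]
At $K=2$, the worst-case efficiency rises from $0$ to more than $96\%$.

\section{Conclusion}\label{s5}

\noindent A bounded score is compatible with high efficiency on every design. At the median, this is achieved by smoothing with a slowly decaying kernel. At other levels, or with a penalty, a design-free variance bound requires a smooth loss with an expectile component, and its best constant is $\mathcal K$. Three questions remain open. We do not know the exact value of $\Lambda$ at the median when it is finite and $\gamma<1$. For kernels with $0<\nu<\infty$, the two bandwidth conditions in Theorem~\ref{T2} differ by a factor $\sqrt2$. Finally, our results treat $h$ as fixed and do not cover a bandwidth estimated from the same data.

\appendix
\section{Appendix}

\subsection{Reduction to Fitted Values}

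\noindent Let $V$ be the column space of $X$. The vector $\hmu=X(\hb-\beta^*)$ minimizes $\sum_i\mathcal C(\varepsilon_i-\mu_i)$ over $\mu\in V$, and $r=\varepsilon-\hmu$. For $a=X(X^\top X)^{-1}c\in V$,
\[
c^\top(\hb-\beta^*)=a^\top\hmu,\qquad\|a\|^2=c^\top(X^\top X)^{-1}c .
\]
In particular, $\Lambda\ge\Var(\hmu_i)/\sigma^2$, because $P_{ii}\le1$. We use two elementary facts.

\noindent\textbf{(F1)} A vector $r$ with $\varepsilon-r\in V$ is the residual of a minimizer if and only if some $S\perp V$ satisfies $S_i\in\partial\mathcal C(r_i)$ for all $i$. The same $S$ then serves for the residual $r'$ of any other minimizer. Indeed, the nonnegative terms $\mathcal C(r_i')-\mathcal C(r_i)-S_i(r_i'-r_i)$ sum to zero, so each vanishes. For a \emph{hyperplane design} $V=\xi^\perp$, the conditions say that $\xi^\top r=\xi^\top\varepsilon$ and that $S$ is a multiple of $\xi$.

\noindent\textbf{(F2)} If $U_n-c_n$ converges in law to $N(0,s^2)$ for some constants $c_n$, then $\liminf\Var(U_n)\ge s^2$. This follows from $\Var(U)=\E(U-U')^2/2$, where $U'$ is an independent copy, and the portmanteau theorem.

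\subsection{Proof of Proposition \ref{P1}}

\noindent\textbf{(i) Upper bound.} The loss is even and strictly convex, so $r$ is a well-defined odd function of $\varepsilon$. Take two error vectors $\varepsilon,\varepsilon'$ with residuals $r,r'$. Write $\Delta\varepsilon=\varepsilon-\varepsilon'$, $\Delta r=r-r'$ and $\Delta\varphi=\varphi(r)-\varphi(r')$. Since $\Delta\varphi\perp V$ and $\Delta\varepsilon-\Delta r\in V$,
\[
\Delta\varphi_i(\Delta r_i-\Delta\varepsilon_i)=\sum_{j\ne i}\Delta\varphi_j(\Delta\varepsilon_j-\Delta r_j).
\]
The function $\varphi$ is nondecreasing and $1$-Lipschitz, so $\Delta\varphi_j\Delta r_j\ge(\Delta\varphi_j)^2$. This inequality is a standard tool in stability bounds for M-estimators; see, e.g., Bellec et al.\ (2022). It shows that the $j$th term on the right is at most $\Delta\varphi_j\Delta\varepsilon_j-(\Delta\varphi_j)^2\le(\Delta\varepsilon_j)^2/4$.

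\noindent Suppose that $r_i>t$ and $r_i'\le0$. Then $\Delta r_i\ge t$ and $\Delta\varphi_i\ge\varphi(t)$, and therefore
\[
\|\Delta\varepsilon\|^2\ge(\Delta\varepsilon_i)^2+4\varphi(t)(t-\Delta\varepsilon_i)_+\ge d(t)^2 .
\]
So the set $\{r_i>t\}$ is at distance at least $d(t)$ from $\{r_i\le0\}$. The latter has probability at least $1/2$ by symmetry. Lemma~\ref{L1} and symmetry now give both upper bounds.

\noindent\textbf{(ii) Sharpness.} Fix $w>0$. Take the hyperplane design with $\xi=(1,\delta,\dots,\delta)$, where $\delta=\sqrt{w/L}\le1$ is repeated $L$ times. By (F1), $\varphi(r_j)=\delta\varphi(r_1)$ for $j\ge2$, and
\[
r_1+L\delta\,\varphi^{-1}\{\delta\varphi(r_1)\}=\xi^\top\varepsilon\sim N\{0,\sigma^2(1+w)\}.
\]
The left side is odd and increasing in $r_1$. At $r_1=t$ it tends to $t+w\varphi(t)$ as $L\to\infty$, because $\varphi'(0)=1$. Hence
\[
\Pp(|r_1|>t)\to2\bar\Phi\Big(\frac{t+w\varphi(t)}{\sigma\sqrt{1+w}}\Big).
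\]
If $t>2\varphi(t)$, take $w=t/\varphi(t)-2$. Otherwise let $w\to0$. In both cases the argument of $\bar\Phi$ becomes $d(t)/\sigma$. \qed

\subsection{Proof of Theorem \ref{T1}}

\noindent Let $D=\operatorname{diag}\{\varphi'(r_i)\}$, $R_i=1/\varphi'(r_i)\ge1$ and $G=X(X^\top DX)^{-1}X^\top$. Apply the implicit function theorem to $X^\top\varphi(r)=0$. It shows that $\hmu$ is a $C^1$ function of $\varepsilon$ with Jacobian $GD$. For $a\in V$, write
\[
\nabla(a^\top\hmu)=DGa=a+w(a).
\]
Since $X^\top DGa=X^\top a$, the vector $w=w(a)$ is orthogonal to $V$. Both $a$ and $Ga=D^{-1}(a+w)$ lie in $V$. Thus $a^\top w=0$ and $\sum_iR_i(a_i+w_i)w_i=0$, which give
\begin{equation}\label{flux}
\|w\|^2=-\sum_i(R_i-1)(a_iw_i+w_i^2)\le\frac14\sum_i(R_i-1)a_i^2 .
\end{equation}
By the Poincar\'e inequality,
\begin{equation}\label{var}
\Var(a^\top\hmu)\le\sigma^2\big(\|a\|^2+\E\|w\|^2\big)\le\sigma^2\|a\|^2\Big(\frac34+\frac14\max_i\E R_i\Big).
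\end{equation}
The maximum is outside the expectation, so only the marginal law of each residual matters.

\noindent\textbf{(i)} By Proposition~\ref{P1}, $|r_i|$ is stochastically dominated by $d^{-1}(\sigma|Z|)$. The function $1/\varphi'$ is nondecreasing on $[0,\infty)$, so \eqref{var} gives the claim.

\noindent\textbf{(ii)} For $t\ge1$, \eqref{dist} gives $d(t)^2\ge\min\{t^2,2\varphi(1)t\}$. By Proposition~\ref{P1}, $\Pp(|r_i|>t)\le Ce^{-c\sqrt t}$ uniformly over designs. Hence $r$ has moments of all orders. So does $\varepsilon$, by Lemma~\ref{L1}, and therefore so does $\hmu$. Being odd functions of $\varepsilon$, both $r$ and $\hmu$ have mean zero. Under \eqref{slow}, $\log\{1/\varphi'(t)\}=o(\sqrt t)$. Consequently,
\begin{equation}\label{R2}
\max_i\|R_i\|_{L^2}\le C(k,\gamma,h,\sigma)\quad\text{for every design},
\end{equation}
and \eqref{var} gives the claim.

\noindent\textbf{(iii)} Here $R_i-1=r_i^2/h^2$. Fix the design and let $\Gamma$ be the supremum of $\E\|w(a)\|^2$ over unit vectors $a\in V$. It is finite by \eqref{flux} and \eqref{R2}. Let $e_i$ be the $i$th coordinate vector. Since $r_i=\varepsilon_i-(Pe_i)^\top\hmu$,
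\[
\nabla r_i=(I-P)e_i-w(Pe_i).
\]
The Poincar\'e, Minkowski and Cauchy--Schwarz inequalities yield
\[
\|r_i\|_{L^2}\le\sigma\big(\sqrt{1-P_{ii}}+\sqrt{\Gamma P_{ii}}\big)\le\sigma\sqrt{1+\Gamma}.
\]
Inserting this in \eqref{flux} gives $\Gamma\le\sigma^2(1+\Gamma)/(4h^2)$. For $h>\sigma/2$, this means $1+\Gamma\le\{1-\sigma^2/(4h^2)\}^{-1}$. The first inequality in \eqref{var} completes the proof. \qed

\subsection{Proof of Theorem \ref{T2}}

\noindent\textbf{(i) Unsmoothed losses.} Fix $A>0$, let $L$ be even, and put $\delta=A/\sqrt L$. Take the hyperplane design with $\xi=(1,\delta,-\delta,\dots,\delta,-\delta)\in\R^{L+1}$, and consider $r=(\xi^\top\varepsilon,0,\dots,0)$. The law of $r_1$ is $N\{b,\sigma^2(1+A^2)\}$ for every $L$. So, with probability tending to one as $L\to\infty$,
\[
\delta|\psi(r_1)|<(1-\gamma)\tau_{\min}.
\]
On this event, the coordinates $j\ge2$ of $S=\psi(r_1)\xi$ lie in the interior of $\partial\mathcal C(0)$. By (F1), $r$ is then the residual of the unique minimizer, and $\hmu_1=\varepsilon_1-\xi^\top\varepsilon$. The last variable has law $N(0,\sigma^2A^2)$. By (F2), $\Lambda\ge A^2$, and $A$ is arbitrary.

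\noindent\textbf{(ii) Finiteness.} Now $\varphi'(t)=k(t/h)/k(0)$ and $B:=\sup\varphi=h/\{2k(0)\}$. If $\nu<\infty$, the kernel is positive and continuous, so Theorem~\ref{T1}(i) applies. We have $d(t)^2/t\to4B$. Hence, as $t\to\infty$,
\[
\Pp\{d^{-1}(\sigma|Z|)>t\}\le e^{-\{2B/\sigma^2+o(1)\}t},
\qquad
1/\varphi'(t)\le e^{\{\nu/h+o(1)\}t}.
\]
The expectation in Theorem~\ref{T1}(i) is finite if $\nu/h<2B/\sigma^2$. This is the condition $h^2>\nu k(0)\sigma^2$.

\noindent\textbf{(iii) Divergence.} Assume $h^2<\nu k(0)\sigma^2/2$, that is, $\nu/h>4B/\sigma^2$. We build many blocks, each of which occasionally has an almost flat direction. One further observation then pushes all these directions the same way.

\noindent For $t>0$, put
\[
w=\frac t{2B},\qquad q(t)=\frac12\bar\Phi\Big(\frac{2t+2}{\sigma\sqrt w}\Big).
\]
Then $t^{-1}\log q(t)\to-4B/\sigma^2$, so $\inf_{t>0}\varphi'(t)/q(t)=0$. Fix $A>0$ and choose $t$ such that, with $q=q(t)$,
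\[
\varphi'(t)\le\kappa:=q\varphi(1)/(8A^2).
\]

\noindent\emph{The design.} A block has parameters $\theta,\zeta_1,\dots,\zeta_L$. Put $\delta=\sqrt{w/L}$ and $\eta=\delta\sum_j\zeta_j$. The block has $L+2$ observations, with means
\[
\theta+\eta,\quad\theta-\eta,\quad\zeta_1,\ \dots,\ \zeta_L .
\]
Their errors and residuals carry the subscripts $+,-,1,\dots,L$. Take $N$ blocks with separate parameters. The contrast $\Theta$ is $N^{-1/2}$ times the sum of the $N$ parameters $\theta$. Add one observation with mean $\Theta/A$, error $\varepsilon_0$ and residual $r_0$. This design has full column rank. Estimating each $\theta$ by the average of the first two responses of its block gives a linear unbiased estimator of $\Theta$ with variance $\sigma^2/2$. So the least squares variance is at most $\sigma^2/2$. Below, hats denote estimation errors at an arbitrary minimizer.

\noindent\emph{One block.} The first-order condition for $\zeta_j$ is $\varphi(r_j)=\delta\{\varphi(r_-)-\varphi(r_+)\}$, so $|\varphi(r_j)|\le2B\delta$. We have $\varphi'(0)=1$ and $2BL\delta^2=t$. We can therefore fix $L$ so large that $\delta\sum_{j=1}^L|r_j|\le t+1$ always holds. Call the block \emph{good} if
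\[
\delta\sum_{j=1}^L\varepsilon_j\ge2t+2\qquad\text{and}\qquad\varepsilon_+\le\varepsilon_- .
\]
Blocks are good independently, each with probability $q$. Set
\[
z=\widehat\theta-\frac{\varepsilon_++\varepsilon_-}2,\qquad
v=\widehat\eta-\frac{\varepsilon_+-\varepsilon_-}2 .
\]
Since $\widehat\eta=\delta\sum_j(\varepsilon_j-r_j)$, a good block has $v\ge t+1$. Moreover, $r_+=-v-z$ and $r_-=v-z$. The first-order condition for $\theta$ thus reads
\[
\varphi(v+z)-\varphi(v-z)=f,\qquad f:=\frac{\varphi(r_0)}{A\sqrt N}.
\]
If $f>0$, then $z>0$ in every block. In a good block we even have $z\ge\min\{1,f/(2\kappa)\}$, because the slope of $\varphi$ on $[t,\infty)$ is at most $\kappa$.

\noindent\emph{All blocks.} Let $\mathcal E$ be the event that $\varepsilon_0\ge2$, that the sum of $\varepsilon_++\varepsilon_-$ over the blocks is nonnegative, and that at least $qN/2$ blocks are good. Take $N$ so large that $\Pp(\mathcal E)\ge\bar\Phi(2/\sigma)/4$ and $f_0:=\varphi(1)/(A\sqrt N)\le2\kappa$. Suppose that $\mathcal E$ holds and $\widehat\Theta\le A$. Then $r_0\ge1$, so $f\ge f_0$ and
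\[
\widehat\Theta\ge\frac1{\sqrt N}\cdot\frac{qN}2\cdot\frac{f_0}{2\kappa}=2A,
\]
a contradiction. Hence every minimizer has $\widehat\Theta>A$ on $\mathcal E$. By reversing all signs, every minimizer has $\widehat\Theta<-A$ on an event of the same probability. It follows that $\Var(\widehat\Theta)\ge A^2\bar\Phi(2/\sigma)/4$. Since $A$ is arbitrary, $\Lambda=\infty$. \qed

\subsection{Proof of Theorem \ref{T3}}

\noindent\textbf{(i) Upper bound.} Assume $0<m\le M<\infty$. For two response vectors, let $\Delta y$, $\Delta\mu$, $\Delta r$ and $\Delta\psi$ be the differences of the responses, fitted values, residuals and scores of the penalized fits. The vector $X^\top\psi(r)/n$ is a subgradient of the penalty at $\hb_\lambda$. Monotonicity of subgradients therefore gives $\Delta\psi^\top\Delta\mu\ge0$. Put $\varrho=(M-m)/(M+m)$. The difference quotients of $\psi$ lie in $[m,M]$, so
\[
\Big\|\Delta r-\frac{2\Delta\psi}{M+m}\Big\|\le\varrho\|\Delta r\|,
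\qquad\text{and hence}\qquad
\Delta r^\top\Delta\mu\ge-\varrho\|\Delta r\|\|\Delta\mu\|.
\]
It follows that $\|\Delta y\|^2=\|\Delta\mu+\Delta r\|^2\ge(1-\varrho^2)\|\Delta\mu\|^2=\|\Delta\mu\|^2/\mathcal K$. Thus $y\mapsto X\hb_\lambda$ is $\sqrt{\mathcal K}$-Lipschitz. The Gaussian Poincar\'e inequality gives $\Lambda\le\Lambda_{\rm pen}\le\mathcal K$.

\noindent We turn to the lower bounds. The case $h=0$ is Theorem~\ref{T2}(i), and the case $M=m$ is least squares. So let $h>0$ and $M>m$. Let $s_0$ be the zero of $\psi$, as in Lemma~\ref{L2}. In steps (ii) and (iii) we assume that $\gamma>0$ or that $k$ is positive, so that $\psi$ is strictly increasing.

\noindent Choose points of differentiability $t_1,t_2\ne s_0$ whose slopes $\kappa_j=\psi'(t_j)$ satisfy $\kappa_1>\kappa_2>0$. These slopes can be taken arbitrarily close to $M$ and $m$. With $\pi_j^0=\kappa_j/(\kappa_1+\kappa_2)$, the quantity \eqref{Kpi} of Lemma~\ref{L3} equals
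\[
K(\pi^0)=\frac{(\kappa_1+\kappa_2)^2}{4\kappa_1\kappa_2}.
\]
It therefore suffices to show that $K(\pi^0)$ is a lower bound.

\noindent\textbf{(ii) Penalized estimators.} Take two groups of $2L$ coordinates. In group $j$, put $s_i=t_j$ and $\xi_i=\pm\sqrt{\kappa_j}$, using each sign $L$ times. Then $\xi$ is orthogonal to $\mathbf 1$, $s$ and $\psi(s)$, and Lemma~\ref{L3} applies with shares $\pi^0$. The vector $\psi(s)$ is a nonzero element of $V=\xi^\perp$. So $V$ has a basis $X$ with $X^\top\psi(s)=\mathbf 1$.

\noindent Take $\alpha=1$ and $\lambda=1/n$. The vector $r$ of Lemma~\ref{L3} satisfies $X^\top\psi(r)=\mathbf 1$. It is the residual of
\[
\beta=\beta^*+(X^\top X)^{-1}X^\top(\varepsilon-r).
\]
Choose the entries of $\beta^*$ so large that all entries of $\beta$ are positive with probability tending to one. On that event $\beta$ satisfies the optimality conditions of the strictly convex Lasso problem, so $\beta=\hb_\lambda$. Lemma~\ref{L3} and (F2) give $\Lambda_{\rm pen}\ge K(\pi^0)$.

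\noindent\textbf{(iii) Unpenalized estimators with $\tau\ne1/2$.} Put $F(t)=(b-t)/\psi(t)$ and $\bar F=\pi_1^0F(t_1)+\pi_2^0F(t_2)$. By Lemma~\ref{L2}, $b\ne s_0$. Hence $F$ tends to $+\infty$ on one side of $s_0$ and to $-\infty$ on the other. Choose a point of differentiability $t_3\ne s_0$ near $s_0$ with $\bar FF(t_3)\le0$, and set
\[
\pi_3=\frac{|\bar F|}{|\bar F|+|F(t_3)|},\qquad\pi_j=(1-\pi_3)\pi_j^0\quad(j=1,2).
\]
Then $\sum_j\pi_jF(t_j)=0$. As $t_3\to s_0$, we have $\pi_3\to0$, while $\psi'(t_3)$ stays bounded away from $0$ and $\infty$. So $K(\pi)\to K(\pi^0)$.

\noindent Fix $t_3$. Let $s$ contain $\lceil L\pi_j/\psi(t_j)^2\rceil$ copies of $t_j$ for $j=1,2,3$, and put $\xi=\psi(s)$. As $L\to\infty$, the shares of the groups in $\|\xi\|^2$ tend to $\pi$, and
\[
\xi^\top(b\mathbf 1-s)=L\sum_j\pi_jF(t_j)+O(1)=O(1).
\]
Lemma~\ref{L3} provides $r$ with $\xi^\top r=\xi^\top\varepsilon$ and $\psi(r)=(1+u)\xi$. By (F1), it is the residual of the unique minimizer on the design $\xi^\perp$. By (F2), $\Lambda\ge K(\pi)$. Letting $t_3\to s_0$ gives $\Lambda\ge K(\pi^0)$.

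\noindent\textbf{(iv) The remaining case.} Here $\gamma=0$ and $k$ has compact support, and we must show that $\Lambda=\infty$. For $\tau=1/2$ this is Theorem~\ref{T2}(ii). Let $\tau\ne1/2$. Put $\psi_*=\psi(+\infty)$ if $b>s_0$, and $\psi_*=\psi(-\infty)$ if $b<s_0$. For small $\delta>0$, the equation $\psi(t)=\delta\psi_*$ has a unique solution $t$, and $b-t$ has the sign of $b-s_0$. Fix such a $\delta$, and consider
\[
\xi=(1,\delta,\dots,\delta)\in\R^{L+1},\qquad r=(\xi^\top\varepsilon-L\delta t,\ t,\dots,t).
\]
The variable $r_1$ has mean $b+L\delta(b-t)$ and standard deviation $O(\sqrt L)$. Since $k$ has compact support, $\psi(r_1)=\psi_*$ with probability tending to one. On that event $\psi(r)=\psi_*\xi$. By (F1), $r$ is the residual of the unique minimizer on $\xi^\perp$, and $\hmu_1=-\delta\sum_{j\ge2}(\varepsilon_j-t)$. Applying (F2) to $\hmu_1/\sqrt L$ shows that $\Var(\hmu_1)\to\infty$. \qed

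\subsection{Proof of Theorem \ref{T4}}

\noindent We keep the notation of the proof of Theorem~\ref{T1}. The matrix $D^{1/2}GD^{1/2}$ is an orthogonal projection and $D\preceq I$. So, for every $g\in\R^n$,
\begin{equation}\label{energy}
\|DGg\|^2\le g^\top Gg\le\sum_iR_ig_i^2 .
\end{equation}

\noindent We first bound the fitted values. Let $f$ be a centered $C^1$ function of $\varepsilon$ with finite fourth moment. Applying the Poincar\'e inequality to $f^2$ and to $f$, and then the Cauchy--Schwarz inequality, gives
\[
\E f^4=\Var(f^2)+(\E f^2)^2\le5\sigma^2(\E f^4)^{1/2}(\E\|\nabla f\|^4)^{1/2}.
\]
Take $f=\hmu_i$, whose gradient is $DGPe_i$. By \eqref{energy} and \eqref{R2},
\begin{equation}\label{fit4}
\|\hmu_i\|_{L^4}^2\le5\sigma^2\sum_jP_{ij}^2\|R_j\|_{L^2}\le CP_{ii}.
\end{equation}

\noindent Put $\bar\kappa=\E\varphi'(\varepsilon_1)>0$ and $D_0=\operatorname{diag}\{\varphi'(\varepsilon_i)\}$. The remainder in the theorem is $T=a^\top\hmu-a^\top\varphi(\varepsilon)/\bar\kappa$. It is odd in $\varepsilon$, so it has mean zero. Define
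\[
g=(\bar\kappa I-D_0)a,\qquad\tilde g=(D_0-D)a .
\]
Since $GDa=a$ and $G=GP$,
\[
\bar\kappa\nabla T=\bar\kappa DGa-D_0a=DGPg+DG\tilde g-\tilde g .
\]
By \eqref{energy}, \eqref{R2} and the Cauchy--Schwarz inequality,
\[
\E\|\nabla T\|^2\le C\sum_i\big\{\|(Pg)_i\|_{L^4}^2+\|\tilde g_i\|_{L^4}^2\big\}.
\]
The $g_j$ are independent and centered, with $|g_j|\le|a_j|$. Hence $\|(Pg)_i\|_{L^4}^2\le\sqrt3\sum_jP_{ij}^2a_j^2$, and the sum of these bounds over $i$ is $\sqrt3\,\mathfrak L$. Since $\varphi'$ is Lipschitz, $|\tilde g_i|\le C|a_i\hmu_i|$. By \eqref{fit4}, $\sum_i\|\tilde g_i\|_{L^4}^2\le C\mathfrak L$. The Poincar\'e inequality now gives $\E T^2\le C\mathfrak L$.

\noindent Finally, $a_i^2=\{(Pe_i)^\top a\}^2\le P_{ii}$, so $\sum_ia_i^4\le\mathfrak L$. If $\mathfrak L\to0$, Lyapunov's theorem applies to $\sum_ia_i\psi(\varepsilon_i)$. By Chebyshev's inequality, $\sum_ia_i^2\psi(\varepsilon_i)^2$ and $\sum_ia_i^2\psi'(\varepsilon_i)$ converge in probability to their means. Replacing $\varepsilon_i$ by $r_i$ changes these sums by $o_P(1)$, because $\psi$ and $\psi'$ are Lipschitz and $\sum_ia_i^2\E\hmu_i^2\le C\mathfrak L$. \qed

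\subsection{Auxiliary Lemmas}

\begin{lemma}[Borell, 1975; Gromov and Milman, 1983]\label{L1}
Let $A\subset\R^n$ be a Borel set with $\Pp(\varepsilon\in A)\ge1/2$, and let $x>0$. If $\varepsilon\sim N(0,\sigma^2I)$, then $\Pp\{\operatorname{dist}(\varepsilon,A)\ge x\}\le\bar\Phi(x/\sigma)$. Under the Poincar\'e inequality of Assumption~\ref{A2}, this probability is at most $Ce^{-cx/\sigma}$, with absolute constants $C,c>0$.
\end{lemma}

\noindent Both statements are proved in Ledoux (2001, Chapters 2 and 3).

\begin{lemma}\label{L2}
For $h>0$, the function $\psi$ has a unique zero $s_0$ and is strictly increasing near it. If $\tau\ne1/2$, then $b\ne s_0$.
\end{lemma}

\begin{proof}
The first claim is clear if $\gamma>0$. If $\gamma=0$, a zero satisfies $\bar k(s_0/h)=1-\tau\in(0,1)$. So $s_0/h$ is interior to the support of $k$, where $k$ is positive.

By reflection, assume $\tau>1/2$. Then $\psi(0)\ge0$, so $s_0\le0$ and $|s_0+u|\le|s_0-u|$ for $u>0$. Also $\omega_\tau$ is nondecreasing. Hence $\psi'(s_0+u)\ge\psi'(s_0-u)$ for almost all $u>0$. Integrating gives $\psi(s_0+x)+\psi(s_0-x)\ge0$ for all $x>0$. By \eqref{score}, this sum is positive for large $x$. Thus $\E\psi(s_0+\sigma Z)>0$, and $b\ne s_0$.
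\end{proof}

\begin{lemma}\label{L3}
Let $\psi$ be continuous and strictly increasing, with derivatives $\kappa_j>0$ at finitely many points $t_j$. Consider a sequence of vectors $s,\xi\in\R^n$ such that each $s_i$ is one of the $t_j$, the $\xi_i$ are uniformly bounded, $\|\xi\|\to\infty$, and $\xi^\top(b\mathbf 1-s)=O(1)$. Suppose that the shares $\|\xi\|^{-2}\sum_{i:s_i=t_j}\xi_i^2$ tend to $\pi_j$, and that
\begin{equation}\label{Kpi}
K(\pi):=\frac{\sum_j\pi_j\kappa_j^{-2}}{\big(\sum_j\pi_j\kappa_j^{-1}\big)^2}>1 .
\end{equation}
In the Gaussian model, there are random $u\in\R$ and $r\in\R^n$ that satisfy
\[
\psi(r)=\psi(s)+u\xi,\qquad\xi^\top r=\xi^\top\varepsilon
\]
with probability tending to one. Moreover, for some deterministic unit vectors $a\perp\xi$, the variable $a^\top(\varepsilon-r)-a^\top(b\mathbf 1-s)$ converges in law to $N\{0,\sigma^2K(\pi)\}$.
\end{lemma}

\begin{proof}
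Put $v_i=\xi_i/\psi'(s_i)$ and $\tilde\varepsilon=\varepsilon-b\mathbf 1$. For small $|u|$, define $r_i(u)=\psi^{-1}\{\psi(s_i)+u\xi_i\}$. As $u\to0$,
\[
r_i(u)=s_i+uv_i\{1+o(1)\}
\]
uniformly in $i$ and $n$. The terms $\xi_iv_i$ are nonnegative. So the equation $\xi^\top r(u)=\xi^\top\varepsilon$ reads
\[
u\,\xi^\top v\,\{1+o(1)\}=\xi^\top\tilde\varepsilon+O(1).
\]
Here $\xi^\top v$ is of exact order $\|\xi\|^2$, and $\xi^\top\tilde\varepsilon=O_P(\|\xi\|)$. By the intermediate value theorem, a solution exists with probability tending to one, and $u=\xi^\top\tilde\varepsilon/\xi^\top v+o_P(1/\|\xi\|)$. Therefore, in Euclidean norm,
\[
r-s=\frac{\xi^\top\tilde\varepsilon}{\xi^\top v}\,v+o_P(1).
\]
We have $\|v\|^2\|\xi\|^2/(\xi^\top v)^2\to K(\pi)>1$. So the projection $Pv$ of $v$ onto $\xi^\perp$ is eventually nonzero, and we can set $a=Pv/\|Pv\|$. The variable in the statement equals
\[
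a^\top\tilde\varepsilon-\frac{\|Pv\|}{\xi^\top v}\,\xi^\top\tilde\varepsilon+o_P(1).
\]
The two Gaussian terms are independent. Their total variance is
\[
\sigma^2\Big\{1+\frac{\|Pv\|^2\|\xi\|^2}{(\xi^\top v)^2}\Big\}
=\sigma^2\frac{\|v\|^2\|\xi\|^2}{(\xi^\top v)^2}\to\sigma^2K(\pi).\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Atanane, A., Mkhadri, A., Oualkacha, K. (2025). An efficient hybrid approach of quantile and expectile regression. arXiv:2510.05268.

Atanane, A., Mkhadri, A., Oualkacha, K. (2026). Sparse convoluted smooth hybrid quantile-expectile regression in high dimensions. arXiv:2611.38497.

Bellec, P.C., Shen, Y., Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. \emph{Electron. J. Stat.} 16.

Bloomfield, P., Watson, G.S. (1975). The inefficiency of least squares. \emph{Biometrika} 62.

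Bobkov, S.G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30.

Donoho, D.L., Montanari, A. (2015). Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$. arXiv:1503.02106.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110.

Fernandes, M., Guerre, E., Horta, E. (2021). Smoothing quantile regressions. \emph{J. Bus. Econ. Stat.} 39.

Gromov, M., Milman, V.D. (1983). A topological application of the isoperimetric inequality. \emph{Amer. J. Math.} 105.

He, X., Pan, X., Tan, K.M., Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{J. Econometrics} 232.

Huber, P.J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1.

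Koenker, R., Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

Lei, L., Bickel, P.J., El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields} 172.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.} 17.

Mizera, I., M\"uller, C.H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. \emph{Ann. Statist.} 27.

Morgenthaler, S. (1991). A note on efficient regression estimators with positive breakdown point. \emph{Statist. Probab. Lett.} 11.

Newey, W.K., Powell, J.L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55.

Ostrovskii, D.M., Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. \emph{Electron. J. Stat.} 15.

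Stefanski, L.A. (1991). A note on high-breakdown estimators. \emph{Statist. Probab. Lett.} 11.

Tan, K.M., Wang, L., Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. \emph{J. R. Stat. Soc. B} 84.

Yohai, V.J., Maronna, R.A. (1979). Asymptotic behavior of M-estimators for the linear model. \emph{Ann. Statist.} 7.

\endgroup
\end{document}
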